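# Capping networked SIS epidemics with delayed local reports: Critical delays and worst-case overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subpopulation that suspends its contacts when its own infection level reaches a trigger $\theta$ cannot cross $\theta$, whatever the network. This paper studies what remains of this guarantee when the level is reported with a delay $\tau$. We use the continuous-time susceptible-infected-susceptible (SIS) model with common infection and healing rates, row-stochastic weights and $R_0>1$. A lockdown retains a fraction $\varepsilon$ of the contacts. If $\varepsilon=0$, every Lipschitz rule that leaves healthy subpopulations unrestricted fails for long delays: for every trigger, some fixed network amplifies an arbitrarily small infection almost to the uncontrolled endemic level. If $0<\varepsilon\le1/R_0$, then for every delay the long-run levels are at most a constant multiple of $\theta$, uniformly over all fixed networks. For the on–off rule we find the exact order of the worst-case multiple as $\varepsilon\to0$. There are explicit critical delays $\tau_0<\tau_1<\cdots$ such that it is bounded for $\tau<\tau_0$ and of order $\varepsilon^{-m}$ for $\tau_{m-1}<\tau<\tau_m$. Finally, we find the infimum of the caps that this rule can guarantee, from small initial levels, on arbitrarily switching networks.

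## 1. Introduction

When no medical treatment is available, an epidemic is often managed region by region. Each region watches its own case numbers and restricts contacts when they become too high. The numbers it watches are always several days old.

The standard network model for an infection without immunity is the SIS model (Lajmanovich and Yorke, 1976). Decentralized feedback for this model and its variants has been studied by Ye et al. (2022), Walsh et al. (2023) and Gracy et al. (2026). Wang et al. (2021) showed, in discrete time, that scaling the contacts of each subpopulation by $1-2x_i$, where $x_i$ is its infected fraction, keeps every $x_i$ below one half. Wang et al. (2022) obtained arbitrary caps in continuous time, and raised imperfect data and time-varying graphs as open directions. These caps do not depend on the size or shape of the network. However, all the controllers just mentioned use the current infection level.

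For a single population, late information limits what control can achieve (Casella, 2021; Morris et al., 2021). Chandrasekhar et al. (2021) studied detection delays for regional quarantines of an initial outbreak. The closest mathematical precedent concerns the delayed logistic equation with diffusion. Luckhaus (1986) gave conditions for its solutions to be bounded, and Friesecke (1992) showed that delayed local negative feedback can permit exponential growth. The amplification found below is of this kind, and it also resembles string instability (Swaroop and Hedrick, 1996). To our knowledge, neither a network-independent cap under reporting delay nor a critical delay for such a cap has been established.

*Contributions:* We consider common rates, row-stochastic weights and $R_0>1$. Lockdowns start at a reported level $\theta$ and retain a fraction $\varepsilon$ of the contacts.

1. For $\varepsilon=0$ and long delays, the delayed continuous-time version of the rule of Wang et al. loses its cap on some fixed network, however low the trigger; see Theorem 1.
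2. Any $\varepsilon\in(0,1/R_0]$ restores a cap for every delay, uniformly over fixed networks; see Theorem 2.
3. For the on–off rule and $\tau_{m-1}<\tau<\tau_m$, the worst-case ratio of long-run peak to trigger has exact order $\varepsilon^{-m}$ as $\varepsilon\to0$. For $\varepsilon=0$ it is finite when $\tau<\tau_0$ and infinite when $\tau>\tau_0$; see Theorems 3 and 4.
4. On arbitrarily switching networks a positive $\varepsilon$ does not help, and we compute the limit of the attainable caps; see Theorem 5.

*Outline:* Section 2 sets up the problem and Section 3 states the results. Section 4 evaluates them in an example, and Section 5 concludes. The theorems are proved in the Appendix.

*Notation:* Vector inequalities are entrywise, $\|\cdot\|$ is the maximum norm, and $u_+=\max\{u,0\}$. We set $\varepsilon^0=1$, also for $\varepsilon=0$. Differential equations hold almost everywhere.

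## 2. Problem Formulation

### 2.1 Basic SIS model

There are $n$ agents, each a subpopulation. The infected fraction of agent $i$ obeys
$$\dot x_i=b_i(t)\,\beta(1-x_i)\sum_{j}a_{ij}x_j-\gamma x_i,\qquad t\ge0. \tag{1}$$
Here $\beta,\gamma>0$ are the infection and healing rates, $A=[a_{ij}]$ is the weight matrix, and $b_i(t)\in[0,1]$ is the fraction of contacts that agent $i$ keeps. Put $R_0=\beta/\gamma$ and $\bar x=1-1/R_0$. Under Assumption 1 below, $\bar x$ is the endemic level without control.

### 2.2 Problem statement

Agent $i$ learns its own level with a delay $\tau>0$. We ask whether a low enough trigger keeps all agents below a prescribed cap on every network, and how low it must be.

### 2.3 Local policy makers with delayed reports

A *trigger policy* with trigger $\theta\in(0,1]$ and floor $\varepsilon\in[0,1/R_0]$ is any measurable control such that
$$b_i(t)\in[\varepsilon,1],\qquad b_i(t)=\varepsilon\ \text{ whenever }\ x_i(t-\tau)\ge\theta. \tag{2}$$
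The *on–off rule* takes $b_i(t)=1$ whenever $x_i(t-\tau)<\theta$. A *graded shutdown rule* is
$$b_i(t)=\phi\big(x_i(t-\tau)/\theta\big), \tag{3}$$
where $\phi:[0,\infty)\to[0,1]$ is Lipschitz, $\phi(0)=1$, and $\phi=0$ on $[1,\infty)$. Its floor is $0$. The rule of Wang et al. (2021) corresponds to $\phi(u)=(1-u)_+$, $\theta=1/2$ and $\tau=0$.

For a single agent starting below $\theta$, every trigger policy gives $x(t)\le\theta e^{(\beta-\gamma)\tau}$. Lowering the trigger then compensates for any delay, whatever the floor.

## 3. Main Results

The following assumptions are in force throughout.

**Assumption 1.** $R_0>1$, and $A$ is nonnegative with all row sums equal to one. Except in Theorem 5, $A$ is constant.

**Assumption 2.** The initial data are continuous on $[-\tau,0]$, with values in $[0,\bar x]^n$.

We first show that the single-agent conclusion fails on networks.

**Theorem 1.** Fix $\phi$ as in (3) and $c\in(0,\bar x)$. There is $\hat\tau=\hat\tau(\beta,\gamma,\phi,c)$ such that the following holds for all $\tau\ge\hat\tau$, $\theta\in(0,1]$ and $\xi>0$. There are a strongly connected network with $n\le1+\log_2(1/\theta)$ and all $a_{ii}>1/2$, and constant initial data in $(0,\xi]^n$, for which some $x_i(t)$ exceeds $c$ under (3).

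The reason is that a completely closed agent learns nothing about its neighbors from its own level. It can reopen at a neighbor's peak, and it then stays open until the news arrives. Residual contacts remove this blindness.

**Theorem 2.** Let $\tau>0$ and $0<\varepsilon\le1/R_0$, and put
$$\Theta=2\,(2R_0/\varepsilon)^{\lceil2e\beta\tau\rceil}\,\theta .$$
On every network, every trigger policy satisfies
$$\sup_{t\ge0}\|x(t)\|\le\max\{\Theta,\ e^{2\beta\tau}\|x(0)\|\},\qquad \limsup_{t\to\infty}\|x(t)\|\le\Theta .$$

In particular, the rule of Wang et al. is repaired by taking $b_i=\max\{\varepsilon,1-x_i(t-\tau)/\theta\}$ with a small trigger.

We now determine the true power of $1/\varepsilon$. For $\delta>0$, let $y$ solve
$$\dot y(t)=-z\,y(t-\delta),\qquad y=1\text{ on }[-\delta,0],\qquad z=\beta e^{-\gamma\delta}. \tag{4}$$
Explicitly, $y(t)=1+\sum_{j\ge1}(-z)^j\,(t-(j-1)\delta)_+^j/j!$. Let $Z(\delta)\in(0,\infty]$ be the first zero of $y$.

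**Definition 1.** The *critical delays* are
$$\tau_m=\inf_{\delta>0}\,\big[Z(\delta)+m\delta\big],\qquad m=0,1,2,\dots$$

**Lemma 1.** We have $\tau_0\ge1/\beta$ and $\tau_m+1/(e\beta)\le\tau_{m+1}<\infty$.

*Proof:* It is classical that $y$ has a zero if and only if $z\delta>1/e$ (Győri and Ladas, 1991). This condition holds at $\delta=1/\gamma$, and it forces $\delta>1/(e\beta)$. Also, $\dot y\ge-\beta$ up to the first zero. ∎

**Theorem 3.** Let $m\ge0$ and $\tau<\tau_m$. There are $K,\varepsilon_0>0$, depending only on $\beta,\gamma,\tau,m$, such that on every network, every trigger policy with $0<\varepsilon\le\varepsilon_0$ satisfies
$$\|x(t)\|\le K\big(\theta\,\varepsilon^{-m}+e^{-t/K}\|x(0)\|\big),\qquad t\ge0 .$$
For $m=0$, the floor $\varepsilon=0$ is also allowed.

The matching examples are *directed cycles*, in which $a_{i,i-1}=1$ with indices read cyclically.

**Theorem 4.** Let $m\ge1$ and $\tau>\tau_{m-1}$, and use the on–off rule. There are $c,K>0$, depending only on $\beta,\gamma,\tau,m$, with the following properties.

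(i) Whenever $K\varepsilon^m\le\theta\le\varepsilon^{m-1}/K$, a directed cycle with $O(\log(1/\theta))$ agents has a periodic solution in which every agent reaches $c$ in every period.

(ii) Let $m=1$ and $\varepsilon=0$. For every $\xi\in(0,\bar x]$ and all sufficiently small $\theta$, some directed cycle has a solution that reaches $c$ from initial data bounded by $\xi$.

Let $\Omega(\tau,\varepsilon)$ be the supremum of $\limsup_{t\to\infty}\|x(t)\|/\theta$ under the on–off rule, over all networks, triggers and initial data. Theorem 3 and Theorem 4(i), with $\theta=K\varepsilon^m$ when $\varepsilon>0$, give the following.

**Corollary 1.** If $\tau<\tau_0$, then $\Omega(\tau,\varepsilon)$ is bounded for small $\varepsilon\ge0$. If $\tau>\tau_0$, then $\Omega(\tau,0)=\infty$. If $m\ge1$ and $\tau_{m-1}<\tau<\tau_m$, then $\varepsilon^m\,\Omega(\tau,\varepsilon)$ stays between two positive constants as $\varepsilon\downarrow0$.

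The integer exponent can be understood as follows. A pulse that advances one edge in time $\delta$ survives if each agent stays open for longer than $Z(\delta)$. A pulse of height $M$ is felt $m$ closed agents ahead at a level of order $M\varepsilon^m$. Once this exceeds $\theta$, each agent is warned a time $m\delta$ earlier, and its open window shrinks from $\tau$ to $\tau-m\delta$.

This early warning needs persistent links. To treat switching networks, put
$$\Gamma(c)=\beta\int_0^\tau e^{-(\gamma+\beta c)s}\,ds .$$
Let $c_*=0$ if $\Gamma(0)\le1$, and otherwise let $c_*\in(0,\bar x)$ solve $\Gamma(c_*)=1$. Thus $c_*>0$ exactly when $\gamma\tau>\ln\frac{R_0}{R_0-1}$.

**Theorem 5.** Allow $A(t)$ to be piecewise constant.

(i) If $c>c_*$ and $\|x(0)\|\le\theta<c\,(1-\Gamma(c))$, every trigger policy keeps $\|x(t)\|<c$ for all $t\ge0$.

(ii) If $0<c<c_*$ and $\xi\in(0,\bar x]$, there are a switching network and initial data bounded by $\xi$ with the following property. Some $x_i(t)$ exceeds $c$ under every control in which an agent keeps $b_i=1$ as long as all its reports have been zero.

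## 4. Numerical Example

Measure time in weeks, and take $\gamma=1$ and $\beta=3$. The series for $y$ gives $Z(0.3)<0.491$ and $Z(0.2)<0.58$. Hence
$$\tau_0<0.491,\qquad\tau_1<0.78,\qquad\tau_2<0.98 .$$
A trigger policy remains one when its trigger is raised, so Theorems 4(ii) and 5(i) imply $\tau_0\ge\ln1.5>0.405$. The first critical delay therefore lies between 2.8 and 3.5 days.

Now let the reports be one week old. A single population overshoots its trigger by a factor of at most $e^2\approx7.4$. Over fixed networks, the worst-case factor grows at least like $\varepsilon^{-3}$ as $\varepsilon\to0$. For switching networks $c_*\approx0.61$, while the uncontrolled endemic level is $2/3$.

## 5. Conclusion

On fixed networks, a local cap survives any reporting delay if lockdowns retain some contacts. Beyond the delay $\tau_0$, the worst-case overshoot of the on–off rule diverges as lockdowns become complete, and we have found its exact order away from the critical delays.

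We have not settled the cases $\tau=\tau_m$, the stability of the periodic solutions, or the exact critical delays for graded rules and for symmetric weights. We also do not know whether $\tau_0$ remains sharp when every initial level is below the trigger.

## Appendix

Since $\beta(1-\bar x)=\gamma$, the box $[0,\bar x]^n$ is invariant. On it, $\varepsilon\gamma Ax\le\dot x+\gamma x\le\beta Ax$. Hence, for $s,u\ge0$,
$$e^{-\gamma u}e^{\varepsilon\gamma uA}x(s)\le x(s+u)\le e^{-\gamma u}e^{\beta uA}x(s). \tag{5}$$
In particular, $e^{\gamma t}x_i(t)$ is nondecreasing and $\|x(t)\|\le e^{\beta t}\|x(0)\|$.

Put $k(u)=\beta e^{-\gamma u}$ for $u\ge0$ and $k(u)=0$ for $u<0$. Then $k\le\beta$ and $\int k=R_0$. We begin with three lemmas.

**Lemma 2.** Let $\delta>0$ and let $\ell\le Z(\delta)$ be positive and finite. For $r\in[0,\ell]$ define
$$(\mathcal Tf)(r)=z\int_0^{\min\{\ell,\,r+\delta\}}f(s)\,ds,\qquad h(r)=y(\ell-\delta-r).$$
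Then $0<h\le1$ and $\mathcal Th=h-y(\ell)$.

*Proof:* The function $y$ is positive and nonincreasing before $Z(\delta)$. By (4), $z\int_0^uh=y(\ell-u)-y(\ell)$ for $u\in[0,\ell]$. Take $u=\min\{\ell,r+\delta\}$ and use $y=1$ on $[-\delta,0]$. ∎

The next lemma shows that irregular timing cannot sustain a pulse when uniform timing cannot.

**Lemma 3.** Let $0<\tau'<\tau_m$. For $\sigma_1\ge\dots\ge\sigma_{N+m}$, define the possibly empty windows $I_l=[\sigma_l,\sigma_{l+m}+\tau']$ and
$$F_N=\beta\int_{I_1\times\dots\times I_N}\ \prod_{l=2}^Nk(t_{l-1}-t_l)\,dt_1\cdots dt_N .$$
Then $\sup_\sigma F_N\to0$ as $N\to\infty$.

*Proof:* $F_N$ depends only on the increments $\delta_l=\sigma_l-\sigma_{l+1}$, and we may restrict them to $[0,\tau']$. Indeed, for $m\ge1$ a larger increment makes some window empty. For $m=0$, reducing it to $\tau'$ increases $F_N$.

As a function of the increments, $F_N$ is continuous and at most $(\beta\tau')^N$. It has two further properties.

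(a) If the windows are cut into two consecutive groups of sizes $N$ and $N'$, then $F_{N+N'}\le F_NF_{N'}$, each factor being evaluated on its group. This follows from $k\le\beta$.

(b) $F_N$ is log-concave. With $\sigma_1=0$, it is the integral over $t$ of $\beta^Ne^{-\gamma(t_1-t_N)}$ times the indicator of a convex set in the variables $(t_l,\delta_l)$. Marginals of log-concave functions are log-concave (Prékopa, 1973).

Suppose first that all increments equal $\delta$, and put $\ell=\tau'-m\delta$. We claim that $F_L\to0$ as $L\to\infty$. If $\ell\le0$, then $F_L=0$. If $\delta=0$, then $F_L\le(\beta\tau')^L/L!$. Otherwise $0<\ell<Z(\delta)$, and the substitution $r_l=t_l-\sigma_l$ gives
$$F_L\le\beta e^{\gamma\ell}\int_0^\ell\mathcal T^{L-1}1 .$$
This tends to zero, because $\min h>0$ and $\mathcal Th\le(1-y(\ell))h$ by Lemma 2.

By compactness, finitely many of the open sets $\{\delta:F_L(\delta,\dots,\delta)<1\}$ cover $[0,\tau']$. By (a), a common multiple $L$ of their indices works for all $\delta$. Hence there are $q<1$ and $\nu>0$ such that $F_L\le q$ whenever its increments differ pairwise by at most $\nu$.

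Now take arbitrary increments, and consider all $N-L+1$ blocks of $L$ consecutive windows. Average their increment vectors. The entries of this average differ pairwise by at most $(L+m)\tau'/(N-L+1)$, which is below $\nu$ for large $N$. By (b), the product of $F_L$ over all blocks is at most $q^{N-L+1}$.

The blocks whose first indices lie in one residue class modulo $L$ are disjoint and omit fewer than $2L$ windows. By (a), $F_N$ is at most $C=\max\{1,\beta\tau'\}^{2L}$ times the product of $F_L$ over these blocks. Multiplying over the $L$ classes gives $F_N^L\le C^Lq^{N-L+1}$. ∎

**Lemma 4.** Suppose $Z(\delta_*)<\ell_*$. There are $q>1$, $Z'\in(0,\ell_*)$ and a continuous $p:[0,\infty)\to[0,\bar x]$, positive for $t>0$ and with $e^{\gamma t}p(t)$ bounded, such that the following holds for all $\delta$ near $\delta_*$ and all $\mu\in(0,1]$. If
$$\dot X=G(t)(1-X)-\gamma X,\qquad X(0)\ge0,\qquad G\ge0,$$
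and $G(t)\ge\beta\mu\,p(t+\delta)$ on $(0,Z')$, then $X\ge q\mu p$ on $[0,\infty)$.

*Proof:* The first zero of $y$ is simple, so it depends continuously on $z$. Choose $q>1$ such that, with $\beta/q^3$ in place of $\beta$, the first zero $Z'$ is still below $\ell_*$. Take $h$ from Lemma 2 for these data and $\ell=Z'$, so that $\mathcal Th=h$. Set
$$p(t)=\mu_0e^{-\gamma t}\int_0^{\min\{t,Z'\}}h,$$
with $\mu_0>0$ so small that $qp\le\min\{\bar x,1-1/q\}$.

Then $\dot p+\gamma p$ equals $\beta q^{-3}p(t+\delta_*)$ on $(0,Z')$ and vanishes afterwards. For $\delta$ near $\delta_*$ we have $p(t+\delta)\ge p(t+\delta_*)/q$ on $[0,Z']$. Therefore $q\mu(\dot p+\gamma p)\le G/q\le G(1-q\mu p)$. So $q\mu p$ is a subsolution, and it vanishes at $0$. ∎

**Proof of Theorem 1:** Choose $c'\in(c,\bar x)$, $a\in(1/2,1)$ and $\omega\in(0,1)$ such that
$$r:=\omega a\beta(1-c')-\gamma>0 .$$
Choose $\eta\in(0,c)$ with $\phi\ge\omega$ on $[0,\eta]$. Define $T_0<T_1$ and $\kappa$ by
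$$e^{-\gamma T_0}=\eta,\qquad\eta^2e^{r(T_1-T_0)}=2,\qquad\kappa=\gamma(1-a)\eta^2T_0 .$$
Take $\hat\tau$ so that $\tau\ge\hat\tau$ implies
$$\tau>2T_0,\qquad r(\tau-T_1)\ge\gamma T_1,\qquad \kappa e^{r(\tau-2T_0)}\ge2 .$$

We use the path with $a_{11}=1$ and with $a_{ii}=a$, $a_{i,i-1}=1-a$ for $i\ge2$. Each agent obeys
$$\dot x=\phi\big(x(t-\tau)/\theta\big)\,\beta(1-x)\big(ax+(1-a)f\big)-\gamma x,$$
where $f$ is the level of its predecessor, and $f=x$ for agent 1. Note that
$$\dot x\ge rx+\gamma(1-a)f\qquad\text{whenever }b\ge\omega\text{ and }x\le c'. \tag{6}$$
Call $\sigma$ a *reopening* if $x(t)=\theta e^{-\gamma(t-\sigma+\tau)}$ on $[\sigma-\tau,\sigma]$. A *seed* is a constant initial value in $(0,\eta\theta)$.

*Step 1: The next reopening exists and varies continuously.* Start from a reopening $\sigma$, or from a seed with $\sigma=0$. Let $t_1$ be the first time after $\sigma$ at which $x=\eta\theta$. Then $b\ge\omega$ on $[\sigma+T_0,t_1+\tau]$, so $t_1$ is finite by (6). Since $x(t_1+T_0)\ge\eta^2\theta$, (6) also gives
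$$x(t)\ge\min\{c',\,2\theta e^{r(t-t_1-T_1)}\}\qquad\text{on }[t_1+T_1,\,t_1+\tau]. \tag{7}$$
If $\theta\ge c'e^{-\gamma T_1}$, agent 1 alone reaches $c'$ from any seed, and the theorem holds with $n=1$. So assume $\theta<c'e^{-\gamma T_1}$.

Then $x(t_1+\tau)>\theta e^{\gamma T_1}$. Hence $x>\theta$ on $[t_2-\tau,t_2]$, where $t_2=t_1+T_1+\tau$. From $t_2$ on, the agent is closed until a time $\tau$ after $x$ returns to $\theta$. It therefore has a reopening at
$$\sigma'=t_2+\gamma^{-1}\ln\big(x(t_2)/\theta\big)+\tau. \tag{8}$$
Here $\sigma'-\tau$ is the end of the first excursion above $\theta$ after $\sigma$ that lasts longer than $\tau$.

Keep $t_1,t_2$ fixed and slightly perturb $\sigma$, the seed, or $f$ (uniformly on bounded intervals). The inequalities $x<\theta$ on $[\sigma,t_1]$ and $x>\theta$ on $[t_2-\tau,t_2]$ persist. Since $T_1<\tau$, formula (8) still describes that first long excursion. Thus $\sigma'$ is jointly continuous in these data. Write $\sigma'=\Psi(\sigma)$ when starting from a reopening, and $\sigma'=D(s)$ when starting from the seed $s$.

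*Step 2: A well-timed reopening doubles the peak.* Suppose that $f(T)\ge M$ and that $T$ is a reopening. Then $b\ge\omega$ on $[T+T_0,T+\tau]$, and $f\ge\eta^2M$ on $[T,T+2T_0]$. By (6), $x(T+2T_0)\ge\min\{c',\kappa M\}$, and then $x(T+\tau)\ge\min\{c',2M\}$.

*Step 3: Choice of the seeds.* We show by induction on $i$ that, for every $\xi\in(0,\eta\theta)$, there are seeds at most $\xi$ for agents $1,\dots,i$ such that $x_i(T)\ge\min\{c',2^i\theta\}$ at some time $T$. For $i=1$ this is (7).

Consider agent $i+1$. With $f=0$ we have $D(s)\to\infty$ as $s\to0$, so some $\xi'\in(0,\xi)$ satisfies
$$D(\xi')>\Psi(D(\xi)). \tag{9}$$
Apply the induction hypothesis with a much smaller bound on the seeds. As this bound tends to zero, (5) shows that $f=x_i\to0$ on bounded intervals and that $T\to\infty$. We may therefore fix those seeds so that (9) still holds and $T>\sigma_0:=D(\xi)$.

By continuity, the seeds in $[\xi',\xi]$ realize every first reopening in $[\sigma_0,\Psi(\sigma_0)]$. The image of this interval under $\Psi^j$ contains $[\Psi^j(\sigma_0),\Psi^{j+1}(\sigma_0)]$. These intervals cover $[\sigma_0,\infty)$, because $\Psi(\sigma)>\sigma+\tau$. Hence some seed makes $T$ a reopening of agent $i+1$, and Step 2 completes the induction.

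With $n=\lceil\log_2(1/\theta)\rceil$, agent $n$ reaches $c'$. Finally, move a small weight from $a_{11}$ to $a_{1n}$. The network becomes strongly connected, and the peak still exceeds $c$ by continuous dependence. ∎

**Proof of Theorem 2:** The key estimate is a Harnack-type inequality, similar in spirit to one of Bouin et al. (2020). Let $L=\lceil2e\beta\tau\rceil$. Suppose that $t\ge2\tau$ and $b_i(t)>\varepsilon$, and put $v=x(t-2\tau)$. By (2) and (5),
$$\theta>e^{-\gamma\tau}\sum_{j\ge0}\frac{(\varepsilon\gamma\tau)^j}{j!}(A^jv)_i,\qquad x_i(t)\le e^{-2\gamma\tau}\sum_{j\ge0}\frac{(2\beta\tau)^j}{j!}(A^jv)_i .$$
Compare the two series term by term for $j\le L$. For the remaining terms use
$$\sum_{j>L}\frac{(2\beta\tau)^j}{j!}\le e^{-L-1}e^{2e\beta\tau}<\frac12 .$$
This yields
$$x_i(t)\le\tfrac12\big(\Theta+\|x(t-2\tau)\|\big). \tag{10}$$

Let $M>\max\{\Theta,e^{2\beta\tau}\|x(0)\|\}$, and suppose that agent $i$ is the first to reach $M$. This happens after time $2\tau$. Shortly before, $x_i>(\Theta+M)/2$, so $b_i=\varepsilon\le1/R_0$ by (10). Then $\dot x_i\le\gamma(M-x_i)$, so $x_i$ cannot reach $M$. This proves the first bound.

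Next let $M>M_\infty:=\limsup\|x(t)\|$. For large $t$, the inequality $x_i>(\Theta+M)/2$ implies $\dot x_i\le\gamma(M-(1+M)x_i)$. Hence
$$M_\infty\le\max\{(\Theta+M)/2,\ M/(1+M)\}.$$
Letting $M\downarrow M_\infty$ gives $M_\infty\le\Theta$. ∎

**Proof of Theorem 3:** Fix $\tau'\in(\tau,\tau_m)$ and put $\zeta=\tau'-\tau$. By Lemma 3, choose $N$ with $R_0^m\sup F_N\le1/4$, and let $D=N+m$. Then choose $\eta,\varepsilon_0>0$ small and $H$ large so that
$$E:=DR_0^D(\eta+\varepsilon_0)+e^{-\gamma H}\sum_{j<D}\frac{(\beta H)^j}{j!}\le\frac14 .$$
Fix $T\ge H$. Let $T_0=T-H$ and $M=\max_{[T_0,T]}\|x\|$, which we may assume positive. Let $s(v)$ be the first time in $[T_0,T]$ at which $x_v\ge\eta M$, with $s(v)=T$ if there is none. Let $O_v$ be the set of $r\in[s(v),T]$ at which $b_v(r)>\varepsilon$.

*Step 1: Expansion along paths.* Variation of constants from $s(v)$ gives, for $t\in[T_0,T]$,
$$x_v(t)\le M\big(\eta+\varepsilon R_0+e^{-\gamma(t-T_0)}\big)+\int_{O_v}k(t-r)\,(Ax(r))_v\,dr .$$
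Let $i_1=i,i_2,i_3,\dots$ be the Markov chain with transition matrix $A$. Iterating $D$ times, with $t_0=T$, we obtain
$$x_i(T)\le ME+M\,\mathbb E\int_{O_{i_1}\times\dots\times O_{i_D}}\ \prod_{l=1}^Dk(t_{l-1}-t_l)\,dt_1\cdots dt_D. \tag{11}$$

*Step 2: Most paths respect the early warning.* Call a pair $(v,w)$ *bad* if some $r\in O_v$ satisfies $r>s(w)+\tau'$. Fix $v$ and suppose that it has a bad partner. There are finitely many, so one $r\in O_v$ serves for all of them.

Each bad $w$ has $s(w)<r-\tau'$, so $x_w(r-\tau')\ge\eta Me^{-\gamma(r-\tau'-T_0)}$. Apply (2), and keep only the $m$th term of the exponential series in the lower bound (5). This gives
$$\theta>x_v(r-\tau)\ge\frac{(\varepsilon\gamma\zeta)^m}{m!}\,\eta Me^{-\gamma H}\sum_{w:\,(v,w)\text{ bad}}(A^m)_{vw}.$$
Therefore the probability that $(i_l,i_{l+m})$ is bad for some $l\le N$ is at most $K_1\theta\varepsilon^{-m}/M$, where $K_1=N\,m!\,e^{\gamma H}/(\eta(\gamma\zeta)^m)$. On such paths the integral in (11) is at most $R_0^D$.

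*Step 3: The other paths contract.* On a path without these bad pairs, put $\sigma_l=\max_{l\le j\le D}s(i_j)$, a nonincreasing sequence. Where the integrand in (11) is nonzero, we have $t_l\ge t_j\ge s(i_j)$ for $j\ge l$. We also have $t_l\le s(i_{l+m})+\tau'$ for $l\le N$. Thus $t_l\in[\sigma_l,\sigma_{l+m}+\tau']$ for $l\le N$.

Bound $k(T-t_1)$ by $\beta$, and each of the last $m$ integrations by $R_0$. The integral is then at most $R_0^mF_N\le1/4$. Altogether,
$$\|x(T)\|\le\tfrac12\max_{[T-H,T]}\|x\|+Q,\qquad Q=R_0^DK_1\theta\varepsilon^{-m}.$$

Let $M_j$ be the maximum of $\|x\|$ on $[jH,(j+1)H]$. Then $M_j\le\max\{2Q,\ Q+M_{j-1}/2\}$ for $j\ge1$. Hence $M_j\le2Q+2^{-j}e^{\beta H}\|x(0)\|$, which proves the theorem. ∎

**Proof of Theorem 4:** Choose $\delta_*$ with $Z(\delta_*)<\ell_*:=\tau-(m-1)\delta_*$. Take $q,Z',p$ from Lemma 4, and let $c=\max p$.

For (i), we construct a rotating wave under a prescribed schedule, and then verify that the on–off rule produces this schedule. Put
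$$\rho=e^{-\gamma Z'/2},\quad\eta=\min\Big\{\frac{1-\rho}{2\beta},\frac{\delta_*}2\Big\},\quad P_0=\frac{\ln(1/\theta)}\gamma,\quad n=\Big\lceil\frac{P_0}{\delta_*}\Big\rceil .$$
Note that $\eta<\tau$. For $s\in[0,\eta]$ and $P\in[P_0-W,P_0+W]$, set
$$\delta=P/n,\qquad t_0=-(m-1)\delta,\qquad\ell=\tau+t_0+s .$$

The constant $W$ is fixed in Step 2, and $K$ is then taken large. The hypothesis gives $\theta\le1/K$ and $\varepsilon\le\theta^{1/m}$. So, as $K\to\infty$ with $W$ fixed,
$$P\to\infty,\qquad\delta\to\delta_*,\qquad\varepsilon P\to0,\qquad\varepsilon^me^{\gamma P}\le e^{\gamma W}/K\to0, \tag{12}$$
uniformly in the remaining parameters. In particular $\ell\ge\tau+t_0\ge Z'$. Below, $C$ denotes constants independent of $\varepsilon,\theta,W,K$, in estimates valid once $K$ is large in terms of $W$.

*Step 1: A fixed point.* Let $b$ be $P$-periodic, equal to $1$ on $(0,\ell)$ and to $\varepsilon$ on $[\ell,P]$. Let
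$$\mathcal K=\{f:[0,2P_0]\to\mathbb R\text{ continuous}:\ p\le f\le\bar x\}.$$
For $f\in\mathcal K$, let $G$ be the periodic extension of $\beta b(t)f(t+\delta)$ from $[0,P)$. Let $X$ be the unique $P$-periodic solution of the linear equation $\dot X=G(1-X)-\gamma X$.

Then $0\le X\le\bar x$ and $|\dot X|\le\beta$, and Lemma 4 gives $X\ge p$ on $[0,\infty)$. Consider the map
$$(f,s,P)\mapsto\Big(X|_{[0,2P_0]},\ \Pi\big[s+X(-\tau)-X(t_0+s)\big],\ \Pi\big[P+X(-\tau)-\theta\big]\Big),$$
where $\Pi$ projects onto the respective parameter interval. It is a continuous self-map of a closed convex set, with relatively compact image. By Schauder's theorem it has a fixed point. There,
$$\dot X(t)=\beta b(t)X(t+\delta)(1-X(t))-\gamma X(t),\qquad t\in\mathbb R. \tag{13}$$

*Step 2: The closed phase.* The function $U(t)=e^{\gamma t}X(t)$ is nondecreasing. Since $X(Z'-P)\ge p(Z')$,
$$U(t)\ge C^{-1}e^{-\gamma P}\qquad\text{for }t\ge\ell-P. \tag{14}$$
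Put $u_j=U(-j\delta)$, $J=\lfloor(P-\ell)/\delta\rfloor$ and $\kappa=\varepsilon\beta\delta\le1/4$. Since $b=\varepsilon$ on $[\ell-P,0]$, (13) gives $u_j\le u_{j+1}+\kappa u_{j-1}$ for $0\le j<J$. Downward induction, using $(1-2\kappa)^{-1}\le1+4\kappa\le2$, yields
$$u_j\le2\kappa u_{j-1}+(1+4\kappa)^{J-j}u_J,\qquad0\le j\le J .$$
Here $u_J\le Ce^{-\gamma P}$, $u_{-1}\le C$ and $\kappa J\le1$. Hence
$$u_j\le C\big(\varepsilon^{j+1}+e^{-\gamma P}\big),\qquad-1\le j\le m-1. \tag{15}$$

Since $\ell-P\le-\tau\le t_0$, the bounds (12), (14) and (15) give
$$C^{-1}e^{-\gamma P}\le X(-\tau)\le Ce^{-\gamma P}.$$
Fix $W$ with $e^{\gamma W}>C$. Then $P=P_0-W$ would give $X(-\tau)>\theta$, and $P=P_0+W$ would give $X(-\tau)<\theta$. Neither is possible at a fixed point. So $P$ is interior and $X(-\tau)=\theta$.

On $[\ell-P,t_0]$, the same bounds give
$$\frac{\dot X}X\le-\gamma+\frac{\varepsilon\beta u_{m-2}}{U}\le-\gamma+C\big(\varepsilon^me^{\gamma P}+\varepsilon\big)\le-\frac\gamma2 .$$
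Thus $X$ is strictly decreasing there, and $X(t_0)\le\rho\theta$.

*Step 3: The upward crossing.* By (13), $\dot U(t)\ge\varepsilon\gamma e^{-\gamma\delta}U(t+\delta)$. Hence $U(t+\eta/m)\ge C^{-1}\varepsilon\,U(t+\delta)$. Apply this $m-1$ times, starting from $U(\eta/m)\ge p(\eta/m)$. We get $U(t_0+\eta)\ge C^{-1}\varepsilon^{m-1}$. For large $K$ it follows that
$$X>\theta\qquad\text{on }[t_0+\eta,\ell].$$
Together with $X(t_0)<\theta$, this excludes $s=0$ and $s=\eta$ at the fixed point. So $X(t_0+s)=\theta$.

This is the only solution of $X(t)=\theta$ in $(t_0,t_0+\eta]$. On that interval $b$ is constant, so $e^{\gamma t}G(t)$ is nondecreasing and $X(t)\le\rho\theta+\eta G(t)$. At any solution we therefore have $G(t)\ge2\beta\theta$, and $\dot X\ge G/R_0-\gamma\theta>0$.

Consequently, within the period $[\ell-P,\ell]$, we have $X<\theta$ exactly on $(-\tau,\ell-\tau)$. That is, $b(t)=1$ if and only if $X(t-\tau)<\theta$. Since $n\delta=P$, the functions $x_i(t)=X(t-i\delta)$ solve the closed loop on the directed cycle. Each of them reaches $c$, which proves (i).

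For (ii), choose $n$ so large that $q^{-n}p(t)\le\xi e^{-\gamma(\tau+t)}$ for all $t\ge0$. On the cycle with agents $0,\dots,n$, take the initial data $x_0=\xi$ and $x_i(t)=\theta e^{\gamma(i\delta_*-t)}$ for $i\ge1$. They are bounded by $\xi$ when $\theta$ is small.

Put $\sigma_i=i\delta_*+\tau$. Agent $i\ge1$ is closed until $\sigma_i$ and open on $(\sigma_i,\sigma_i+\tau]$, regardless of the other agents. Since $Z'<\tau$, Lemma 4 gives $x_i(\sigma_i+t)\ge q^{i-n}p(t)$ by induction on $i$. So agent $n$ reaches $c$. ∎

**Proof of Theorem 5:** (i) Until $\|x\|$ first reaches $c$, we have $\dot x_i\le\beta c-(\gamma+\beta c)x_i$. If $t\le\tau$ or $b_i(t)>\varepsilon$, then $x_i((t-\tau)_+)\le\theta$, and so $x_i(t)\le\theta+c\Gamma(c)<c$. Above this level we therefore have $b_i=\varepsilon$ and $\dot x_i\le\gamma(c-x_i)$. Hence $c$ is never reached.

(ii) Choose $N$ so that $h=\tau/N$ satisfies $q:=e^{-\gamma h}\Gamma(c)>1$. Agents $0,\dots,N-1$ start at $\xi$, and all others at $0$. For $j\ge N$ and $j-N\le l<j$, set $a_{jl}(t)=1$ on $[lh,(l+1)h)$. In all other cases an agent puts its whole weight on itself.

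Agent $j\ge N$ is healthy until time $(j-N)h$, so $b_j=1$ until time $jh$. Put $v_j=x_j(jh)$. Suppose that $v_l\ge\mu$ for $j-N\le l<j$, where $0<\mu\le c$. Then agent $j$ is exposed to a level of at least $\mu'=e^{-\gamma h}\mu$ for a time $\tau$. Hence
$$v_j\ge\mu'\,\Gamma(\mu')\ge q\mu .$$
The first $N$ values satisfy $v_l\ge\xi e^{-\gamma\tau}$. Each further group of $N$ agents raises this lower bound by the factor $q$ until it exceeds $c$, so finitely many agents suffice. ∎
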